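# THE MEMORY THRESHOLD OF GENERALIZED BELIEF TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

People who see the same evidence sometimes come to agree, and sometimes never do. Generalized Belief Transport (GBT) places Bayesian, cooperative and discriminative learners in one cube of parameters $(\epsilon_P,\epsilon_\eta,\epsilon_\theta)$, so one can ask which constraints on a learner decide between these outcomes. We show that the interior of the cube has a phase transition at the surface $\epsilon_\eta(\epsilon_\theta-\epsilon_P)=\epsilon_P^2$. On and below it, every learner forgets its prior exponentially fast, and the automata it can track from time-stamped data are exactly the definite ones. At every point above it, the same update rule, with a suitable cost matrix, can track any finite automaton forever. Above it, apart from countably many values of $\epsilon_P/\epsilon_\theta$, there are also open sets of finite problems on which learners with different priors remain polarized on every data sequence. Apart from those values, the surface is therefore the exact boundary of guaranteed ergodicity and merging of opinions. The proofs rest on a construction that separates what a datum does when it is observed from what it does inside the transport problem.

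## 1 INTRODUCTION

A learner has to balance two demands on memory. Old beliefs must be able to yield to evidence, and some facts must be kept long after the evidence for them has passed. A theory that relates different learners should say which of them can do which.

Wang, Wang and Shafto (2023) introduced GBT as such a theory. A learner updates its beliefs by solving an Unbalanced Optimal Transport (UOT) problem with three regularization parameters, and classical learners sit on the boundary of the resulting cube. They proved that a single update varies continuously over the interior. Their long-run theorems concern two faces, where the prior is either ignored or strictly enforced. For the learners in between, whose prior constraint is soft, they offered simulations and a conjecture.

Each of these learners discounts its past geometrically, which suggests that all of them are forgetful. We show that this is false, and we locate the transition. First, we identify a gain $\rho$ such that every learner with $\rho\le1$ forgets (Sec. 3.1). Second, we show that for $\rho>1$, outside a countable family of exceptions, there are learners whom no sequence of data can convert (Sec. 3.2). Third, we determine, with no exceptional parameters, which finite-state learning rules each learner can carry out (Sec. 3.3). The first result follows quickly from a classical contraction theorem. The other two are the main results, and both come from a general method for programming a learner through its cost matrix (Sec. 4). Proofs are in Appendix B.

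**Notations.** We write $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$ and $\operatorname{osc}f=\max f-\min f$. Quotients and powers of vectors are entrywise. Hilbert's projective distance between positive vectors is $d_H(p,q)=\operatorname{osc}\log(p/q)$. All beliefs and data marginals are strictly positive probability vectors.

## 2 LEARNING AS ITERATED UNBALANCED OPTIMAL TRANSPORT

A learner has a finite data set $\mathcal D$ of size $n$, a finite hypothesis set $\mathcal H$, and a cost matrix $C$ with finite non-negative entries. Given a data marginal $\eta_k$ and a belief $\theta_k$, it computes the plan $P\ge0$ that minimizes

$$\langle C,P\rangle+\epsilon_P\sum_{d,h}P_{dh}(\log P_{dh}-1)+\epsilon_\eta \mathrm{KL}(P\mathbf 1|\eta_k)+\epsilon_\theta \mathrm{KL}(P^T\mathbf 1|\theta_k).$$

It then observes $d_{k+1}$ and takes the normalized row $d_{k+1}$ of $P$ as $\theta_{k+1}$.

Throughout, $\epsilon_P,\epsilon_\theta\in(0,\infty)$ and $\epsilon_\eta\in[0,\infty]$, where $\epsilon_\eta=\infty$ imposes $P\mathbf 1=\eta_k$. Put

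$$K=e^{-C/\epsilon_P},\qquad a=\frac{\epsilon_\eta}{\epsilon_\eta+\epsilon_P}\in[0,1],\qquad b=\frac{\epsilon_\theta}{\epsilon_\theta+\epsilon_P}\in(0,1).$$

The first-order conditions (Chizat et al., 2018) give $P=\operatorname{diag}(u_k)K\operatorname{diag}(v_k)$, where

$$u_k=\Big(\frac{\eta_k}{Kv_k}\Big)^a,\qquad v_k=\Big(\frac{\theta_k}{K^Tu_k}\Big)^b,\qquad \theta_{k+1}(h)\propto K_{d_{k+1}h}\,v_k(h).\tag{1}$$

Multiplying $K$ by a constant does not change the beliefs, so every positive matrix $K$ is allowed.

**Sequential models.** Wang et al. (2023) draw the data independently from a distribution $\eta$. In their model (**PS**) the learner uses $\eta_k=\eta$. In their model (**RS**) it uses the empirical distribution, which we take with add-one smoothing. We also consider arbitrary data sequences, such as those a teacher might select. We call the marginals *near-uniform* if $1/2\le n\eta_k(d)\le2$ for all $k$ and $d$.

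**The gain.** Define

$$\beta=\sum_{s\ge1}b^s=\frac{\epsilon_\theta}{\epsilon_P},\qquad \rho=a\beta.$$

Here $\beta$ is the total weight given to the past, and $a$ is the strength with which the current belief alters the reading of the data. For finite $\epsilon_\eta$,

$$\rho>1\iff \frac b{1-ab}>1\iff\epsilon_\eta(\epsilon_\theta-\epsilon_P)>\epsilon_P^2.$$

## 3 A CRITICAL SURFACE IN THE PARAMETER SPACE

### 3.1 LEARNERS WHO FORGET

**Proposition 1.** *Let $\rho\le1$. For every cost $C$ there is $c<1$ such that any two learners with the same data and marginals satisfy*

$$d_H(\theta_k,\theta_k')\le c^k d_H(\theta_0,\theta_0').$$

*The chain (**PS**) has a unique stationary law on positive beliefs. In both (**PS**) and (**RS**), $\theta_k$ converges in distribution to that law from every prior.*

### 3.2 LEARNERS WHO CANNOT BE CONVERTED

The contraction estimate can fail when $\rho>1$, but that alone does not give permanent memory. The rows of $C$ through which a belief reinforces itself are also possible observations. A teacher can push with any of them at total weight $\beta$, while the reinforcement has weight only $a\beta\le\beta$. In (**PS**), every finite sequence of such pushes eventually occurs. Nevertheless, a belief can withstand all of them.

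**Theorem 2.** *Let $\rho>1$, and suppose that $\epsilon_P/\epsilon_\theta$ is not an algebraic integer. For every $\ell\ge2$ and $\delta\in(0,1/2)$ there are finite sets $\mathcal D,\mathcal H$, a cost $C$, disjoint sets $\mathcal H_1,\dots,\mathcal H_\ell\subset\mathcal H$, priors $\theta^1,\dots,\theta^\ell$, and an integer $W$ with the following property. For every $p\in[\ell]$, every data sequence, and all near-uniform marginals, the learner started at $\theta^p$ satisfies*

$$\#\{1\le t\le k:\ \theta_t(\mathcal H_p)<1-\delta\}\le\delta k\qquad\text{for all }k\ge W.\tag{2}$$

Since $\rho>1$ forces $0<\epsilon_P/\epsilon_\theta<1$, the arithmetic hypothesis holds whenever this ratio is rational or transcendental. The conclusion survives changing every entry of $C$ by up to $\epsilon_P$, so it holds on an open set of problems.

We may also take $K$ to be a likelihood matrix with distinct columns (Appendix A). A Bayesian learner with that matrix can be taught any hypothesis from any positive prior. The learner of Theorem 2 cannot, although its constraint on the prior is weaker.

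Say that *opinions merge* if $\|\theta_k-\theta_k'\|_1\to0$ almost surely for any two priors updated on the same data.

**Corollary 3.** *If $\epsilon_P/\epsilon_\theta$ is not an algebraic integer, the following are equivalent.*

1. *$\rho\le1$.*
2. *For every $(C,\eta)$, the chain (**PS**) has a unique stationary law on positive beliefs.*
3. *For every $(C,\eta)$, opinions merge in (**PS**).*
4. *For every $(C,\eta)$, opinions merge in (**RS**).*

### 3.3 LEARNERS WHO COMPUTE

The memory available above the surface can also be rewritten under the control of the data.

A deterministic learning rule with finitely many states is an *automaton* $(Q,\Sigma,\phi)$. On reading the letter $\sigma_k\in\Sigma$, it moves to the state $q_k=\phi(q_{k-1},\sigma_k)$. It is *definite* if, for some length, the state reached after any word of that length is independent of the starting state. Sliding-window rules are definite. Parity, a sequential test that stops, and a rule that permanently changes its mode after a signal are not.

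We let each datum carry a letter, a *stamp* in $[S]$, and an arbitrary further label. A data sequence is *$T$-spaced* if equal stamps are always at least $T$ rounds apart. For example, the stamp can be the round number modulo $S\ge T$.

**Definition 4.** The learner $\epsilon$ *tracks* an automaton if there is $T$ for which the following holds. For every $S\ge T$ and $\delta>0$ there are finite sets $\mathcal D=\Sigma\times[S]\times\mathcal E$ and $\mathcal H=\bigsqcup_{q\in Q}\mathcal H^q$, a cost $C$, and priors $(\theta^q)_{q\in Q}$ such that the learner started at $\theta^{q_0}$ satisfies

$$\theta_{k+1}(\mathcal H^{q_k})\ge1-\delta\qquad\text{for all }k\ge T,$$

for every $q_0\in Q$, every $T$-spaced data sequence, and all near-uniform marginals.

Thus one fixed cost matrix makes the belief report the state, with a delay of one round, for all time.

**Theorem 5.** *If $\rho\le1$, the learner $\epsilon$ tracks exactly the definite automata. If $\rho>1$, it tracks every finite automaton.*

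### 3.4 SOME SPECIAL POINTS

**Base-rate neglect.** If $\epsilon_\eta=0$ and $K$ is a likelihood matrix, (1) reads $\theta_{k+1}(h)\propto K_{d_{k+1}h}\theta_k(h)^b$. This is the rule studied by Benjamin et al. (2019). It has $\rho=0$, however large $\epsilon_\theta$ is.

**Cooperative learners.** On the line $(1,\infty,\epsilon_\theta)$ that leads to Cooperative Inference, the transition occurs at $\epsilon_\theta=1$. The learner $(1,40,40)$ simulated by Wang et al. (2023) lies far above the surface and satisfies the hypothesis of Theorem 2.

**Bayesian inference.** The critical surface accumulates at the Bayesian point $(1,0,\infty)$. Every neighborhood of that point contains learners of both kinds.

## 4 SEQUENTIAL GBT: PROGRAMMING THE COST

### 4.1 BASICS

The *trace* of a data sequence records the discounted count of each datum:

$$z_k(d)=\sum_{s=1}^k b^s\,\mathbb 1[d_{k+1-s}=d],\qquad z_k^+(d)=z_k(d)+\mathbb 1[d_{k+1}=d].$$

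Thus $z_{k+1}=bz_k^+$. The direct contribution of the data to $\log v_k(h)$ is linear in $z_k$. For a large class of hypotheses taken together, we will make it an arbitrary smooth function of each coordinate.

A *program* consists of a finite set $\mathcal T$ of types, a finite set $\mathcal J$ of classes, real numbers $\mu_j$, and $C^2$ functions $\Lambda_{\tau j}:[0,1+\beta]\to\mathbb R$ with $\Lambda_{\tau j}(0)=0$. Its data set is $\mathcal D=\mathcal T\times[N]$, and $\tau(d)$ denotes the type of $d$. Set

$$G_{\tau j}=\Lambda_{\tau j}(1),\qquad \lambda_j(z)=\mu_j+\sum_d\Lambda_{\tau(d)j}(z(d)),$$

$$R_\tau(y)=\max_j\{G_{\tau j}+y(j)\},\qquad F_j(r)=1+\min_\tau\{a\,r(\tau)-G_{\tau j}\}.$$

### 4.2 RESULTS AND OPEN QUESTIONS

Every program is realized by a cost matrix, with an error that does not accumulate over time.

**Proposition 6.** *Fix $\epsilon$, a program, finitely many initial vectors $x_{-1}\in\mathbb R^{\mathcal J}$, and $\iota>0$. There is $c_0$ such that, for every large integer $L$ and $N=\lceil e^{c_0L}\rceil$, there are a finite set $\mathcal H=\bigsqcup_j\mathcal H_j$, a cost $C$, and a prior for each $x_{-1}$, with the following property.*

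*Take any data sequence and any marginals with $|\log(n\eta_k(d))|\le\sqrt L$. Then there are vectors $y_k\in\mathbb R^{\mathcal J}$ with $\max y_k=0$ such that, on setting*

$$r_k=R(y_k),\qquad x_k=b\big(x_{k-1}+F(r_k)\big),\tag{3}$$

*we have for all $k\ge0$*

$$\operatorname{osc}_j\big\{y_k(j)-x_k(j)-\lambda_j(z_k)\big\}\le\iota,\tag{4}$$

$$\operatorname{osc}_j\big\{L^{-1}\log\theta_{k+1}(\mathcal H_j)-x_k(j)-\lambda_j(z_k^+)\big\}\le\iota.\tag{5}$$

*The same holds for every cost within $\epsilon_P$ of $C$ entrywise.*

The feedback (3) sees only the values $\Lambda_{\tau j}(1)$, whereas past observations act through the whole functions $\Lambda_{\tau j}$. We can therefore make a datum essential to the feedback and harmless as evidence, except when its trace is close to $1$. The next lemma shows that no teacher can arrange this often.

**Lemma 7.** *Suppose that $1/b=1+\epsilon_P/\epsilon_\theta$ is not an algebraic integer. For every $\alpha>0$ there are $W\in\mathbb N$ and $\varsigma\in(0,1)$ with the following property. Call round $k$ loud if $|z_k(d)-1|<\varsigma$ for some $d$. Then, for every data set and data sequence, any $W$ consecutive rounds contain at most $\alpha W$ loud rounds.*

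For Theorem 2, a neutral class takes over whenever an observation could do harm. The stored advantage of the favored class then shrinks but keeps its sign, and it regrows afterwards because $\rho>1$. For Theorem 5, the classes are recent runs of the automaton, encoded so that the column of the correct run changes slowly enough for the feedback to follow it.

Two questions remain open. We do not know whether the arithmetic hypothesis of Theorem 2 can be removed. Lemma 7 does need such a hypothesis: if $b+b^2=1$, alternating two data makes every late round loud. Also, our problems are very large, with $|\mathcal H|$ doubly exponential in $L$, and we do not know how small they can be.

## 5 RELATED WORK

The closest work is Wang et al. (2023), which defines the model and studies its long-run behavior for $\epsilon_\theta\in\{0,\infty\}$, building on Wang et al. (2020). The use of Hilbert's metric for matrix scaling is due to Franklin and Lorenz (1989), and Séjourné et al. (2022) apply it to unbalanced scaling. Those results concern the solution of one transport problem. Proposition 1 applies the same estimate across rounds.

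Merging of opinions goes back to Blackwell and Dubins (1962). Lasting error or disagreement arises in other models from misread signals (Rabin and Schrag, 1999), uncertain signal distributions (Acemoglu et al., 2016), or restricted representations of belief (Loh and Phelan, 2019). Frick et al. (2023) and Bervoets et al. (2025) study convergence under misspecified and non-Bayesian updating. In Theorem 2 the past is discounted at a fixed rate, and the disagreement holds on every data sequence.

The principle that contraction permits only definite behavior is classical (Rabin, 1963; Hammer and Tiňo, 2003). So is the simulation of automata by recurrent networks with freely chosen weights (Omlin and Giles, 1996). In GBT, one matrix must serve as input map, feedback map and readout, and we need the simulation to work at every gain above $1$. Our proofs also use two standard devices, the max-plus limit of sums of exponentials and Lindley's queueing recursion.

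## 6 CONCLUSIONS

A single GBT update varies smoothly through the interior of the cube, but what a learner can do in the long run changes abruptly at $\rho=1$. Up to that surface, every learner forgets. Beyond it, each fixed choice of parameters can carry out every finite-state learning rule, including rules that switch modes. Apart from countably many values of $\epsilon_P/\epsilon_\theta$, the same parameters also admit beliefs that no evidence can overturn.

## A ADDITIONAL MATERIALS

**Results used.** For a positive matrix $K$ there is $\kappa<1$ such that both $K$ and $K^T$ are $\kappa$-Lipschitz for $d_H$ (Birkhoff, 1957). If finitely many strict contractions of a complete separable metric space are applied in i.i.d. order, the resulting chain has a unique stationary law and converges to it in distribution from every point (Diaconis and Freedman, 1999). Positive beliefs form such a space under $d_H$.

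**Likelihood matrices.** In the proof of Proposition 6, hypotheses are atoms of finite probability spaces, and nothing changes if an atom is split into equal parts. Split $h$ into $\lceil t\sum_dK_{dh}\rceil$ parts, with $t$ large. All column sums of the new matrix are then $(1+o(1))/t$. After multiplying by $t$, a perturbation within the tolerance of Proposition 6 makes the columns distinct probability vectors.

## B PROOFS

### Proof of Proposition 1

Compare the solutions of (1) for $(\eta,\theta)$ and $(\eta',\theta')$. Birkhoff's theorem gives

$$d_H(u,u')\le a\,d_H(\eta,\eta')+a\kappa\, d_H(v,v'),\qquad d_H(v,v')\le b\,d_H(\theta,\theta')+b\kappa\, d_H(u,u').$$

After a common observation, the distance between the posteriors equals $d_H(v,v')$. Hence

$$d_H(\theta_{k+1},\theta'_{k+1})\le c\,\big(d_H(\theta_k,\theta_k')+d_H(\eta_k,\eta_k')\big),\qquad c=\frac b{1-ab\kappa^2}.\tag{6}$$

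We have $c<1$ exactly when $\rho\kappa^2<1$, and this holds if $\rho\le1$. The first claim and the claims for (**PS**) follow.

For (**RS**), run both models on the same data. Almost surely $d_H(\eta_k,\eta)\to0$, so (6) shows that the distance between their beliefs tends to $0$. ∎

### Proof of Proposition 6

Implicit constants depend only on $\epsilon$, the program and the initial vectors. They do not depend on $N$, $k$ or the data. We write $A\doteq B$ if $|\log(A/B)|=O(\sqrt L)$. The constant $c_0$ is chosen so that $N$ dominates finitely many quantities of size $e^{O(L)}$ that appear below.

**Step 1: random columns.** Choose $M$ so that every function $\Psi(z)=\Lambda_{\tau j}(z)+Mz^2$ is convex on $[0,1+\beta]$. Fix $\tau,j$, and let $\Psi_\zeta$ be the tangent line to $\Psi$ at $\zeta$. Draw $\zeta$ from the grid of $L+1$ equally spaced points of $[0,1+\beta]$, with probability proportional to $e^{L\Psi_\zeta(0)}$. Put $X=e^{L\Psi'(\zeta)}$. Then $|\log X|=O(L)$ and

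$$\mathbb E X^z=\frac{\sum_\zeta e^{L\Psi_\zeta(z)}}{\sum_\zeta e^{L\Psi_\zeta(0)}}.$$

Every tangent lies below $\Psi$, and the tangent at the grid point nearest to $z$ is within $O(L^{-2})$ of $\Psi(z)$. Since $\Psi(0)=0$, we get $\log\mathbb EX^z=L\Psi(z)+O(\log L)$. Both $\log\mathbb EX^z$ and $L\Psi(z)$ are also $O(Lz)$. So the error is $O(\min\{\log L,Lz\})$.

For each class $j$, take a finite probability space on which the variables $(X_d)_{d\in\mathcal D}$ are independent and $X_d$ has the law just constructed for $(\tau(d),j)$. Write $\mathbb P_j$ and $\mathbb E_j$ for its probability and expectation.

Any trace $z=z_k$ or $z_k^+$ is obtained by distributing distinct powers $b^s$, $s\ge0$, among the data. By subadditivity,

$$\sum_d\min\{\log L,Lz(d)\}\le\sum_{s\ge0}\min\{\log L,Lb^s\}=O(\log^2L).$$

Writing $X^z=\prod_dX_d^{z(d)}$, we obtain

$$e^{L\mu_j}\,\mathbb E_jX^z\doteq\exp\big(L\lambda_j(z)+LM\|z\|_2^2\big).\tag{7}$$

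For $d$ of type $\tau$, let $\bar X_{\tau j}=\mathbb E_jX_d\doteq e^{L(G_{\tau j}+M)}$. Let $\Omega_j$ be the event that

$$\tfrac12N\bar X_{\tau j}\le\sum_{d:\,\tau(d)=\tau}X_d\le\tfrac32N\bar X_{\tau j}\qquad\text{for every }\tau.\tag{8}$$

Chebyshev's inequality gives $\mathbb P_j(\Omega_j^c)\le e^{O(L)}/N$. Also $|\log X^z|=O(L)$, because $\sum_dz(d)\le1+\beta$. For large $c_0$, therefore, $\mathbb P_j(\Omega_j)\ge1/2$, and (7) remains true with $X^z\mathbb 1_{\Omega_j}$ in place of $X^z$.

Let $\mathcal H_j$ be the set of all atoms of $\Omega_j$. For $h\in\mathcal H_j$ define

$$\omega(h)=e^{L\mu_j}\mathbb P_j(h),\qquad K_{dh}=\omega(h)X_d(h),\qquad \theta_0(h)\propto\omega(h)e^{Lx_{-1}(j)}.$$

This is one deterministic matrix, independent of the data sequence and of $x_{-1}$.

**Step 2: an exact formula.** Put $g_k(h)=\sum_dX_d(h)u_k(d)$, so that $K^Tu_k=\omega g_k$. By (1), $v_{k+1}\propto(X_{d_{k+1}}v_k/g_{k+1})^b$. Induction gives, for $h\in\mathcal H_j$,

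$$v_k(h)\propto X^{z_k}(h)\;e^{Lb^{k+1}x_{-1}(j)}\prod_{t=0}^kg_t(h)^{-b^{k+1-t}},\tag{9}$$

with a constant of proportionality independent of $j$ and $h$. Whatever $u_t$ is, $|\log(g_t(h)/g_t(h'))|=O(L)$ for all $h,h'$. Hence

$$\operatorname{osc}\log v_k=O(L)\qquad\text{uniformly in }k.\tag{10}$$

**Step 3: almost all rows of one type behave alike.** Define

$$V_j=e^{L\mu_j}\mathbb E_j[v_k\mathbb 1_{\Omega_j}],\qquad V=\max_jV_j,\qquad y_k(j)=\frac1L\log\frac{V_j}V,\qquad f_j=\frac{v_k\mathbb 1_{\Omega_j}}{\mathbb E_j[v_k\mathbb 1_{\Omega_j}]}.$$

Then $(Kv_k)(d)=\sum_jV_j\,\mathbb E_j[X_df_j]$. The function $f_j$ has mean $1$, and it is at most $e^{O(L)}$ by (10). The centered variables $X_d-\bar X_{\tau(d)j}$ are orthogonal, so Bessel's inequality gives

$$\sum_d\big(\mathbb E_j[X_df_j]-\bar X_{\tau(d)j}\big)^2\le\max_d\operatorname{Var}_j(X_d)\cdot\mathbb E_jf_j^2\le e^{O(L)}.$$

Thus there is a set $\mathcal B$ of at most $e^{O(L)}$ data outside which $\mathbb E_j[X_df_j]/\bar X_{\tau(d)j}\in[1/2,3/2]$ for every $j$. For $d\notin\mathcal B$ it follows that $(Kv_k)(d)\doteq Ve^{LM}e^{Lr_k(\tau(d))}$. With $U=(nVe^{LM})^{-a}$, the assumption on $\eta_k$ gives

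$$u_k(d)\doteq Ue^{-aLr_k(\tau(d))}\qquad(d\notin\mathcal B).$$

For $d\in\mathcal B$ we still have $u_k(d)\le Ue^{O(L)}$, because $X_d\ge e^{-O(L)}$.

The data in $\mathcal B$ contribute at most $e^{O(L)}$ to each sum in (8), and at most $Ue^{O(L)}$ to $g_k(h)$. Since $|r_k|\le\max|G|$, both contributions are negligible for large $c_0$. So, for every $h\in\mathcal H_j$,

$$g_k(h)\doteq UNe^{LM}\sum_\tau e^{L(G_{\tau j}-ar_k(\tau))}\doteq UNe^{L(M+1)}\,e^{-LF_j(r_k)}.\tag{11}$$

This step uses only the a priori bound (10). In particular, its error does not depend on the errors of earlier rounds.

**Step 4: conclusion.** Insert (11) into (9). The exponents $b^{k+1-t}$ sum to at most $\beta$, so

$$v_k(h)\doteq U_k'\,X^{z_k}(h)\,e^{Lx_k(j)}\qquad(h\in\mathcal H_j),$$

where $U_k'$ is independent of $j$ and $h$. Apply the restricted form of (7) to $V_j$, and also to

$$\theta_{k+1}(\mathcal H_j)\propto e^{L\mu_j}\mathbb E_j[X_{d_{k+1}}v_k\mathbb 1_{\Omega_j}].$$

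The term $M\|z\|_2^2$ does not depend on $j$. This proves (4) and (5) with right side $O(L^{-1/2})$, which is at most $\iota$ for large $L$.

Finally, suppose each entry of $K$ is multiplied by a factor in $[e^{-1},e]$. Then the expressions above for $K^Tu_k$, $Kv_k$ and $\theta_{k+1}$ hold up to bounded factors. So does (9), since its exponents are summable. All the estimates are unchanged. ∎

### Proof of Lemma 7

There is no identity $1=\sum_{s=1}^Sn_sb^s$ with integers $n_s$, because multiplying by $b^{-S}$ would give a monic equation for $1/b$.

Fix an integer $q\ge2/\alpha$. The sums of $q$ elements of the compact set $\{0,b,b^2,\dots\}$, with repetition allowed, form a compact set that misses $1$. Let its distance from $1$ be $2\varsigma_0$, and choose $W$ with $\sum_{s>W}b^s\le\varsigma_0$. If $|z_k(d)-1|<\varsigma_0$, then $d$ occurs more than $q$ times among the last $W$ observations.

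Now suppose that both $z_k(d)$ and $z_{k+s}(d)$ are within $\varsigma$ of $1$, where $1\le s\le W$. We have $z_{k+s}(d)=b^sz_k(d)+\sum_{t\in I}b^t$ for some $I\subset[s]$. Therefore

$$\Big|1-b^s-\sum_{t\in I}b^t\Big|<2\varsigma.$$

The left side takes finitely many values, none of them zero. Choose $\varsigma\le\varsigma_0$ small enough to exclude all of them.

Within $W$ consecutive rounds, distinct loud rounds are now witnessed by distinct data. Each of these data occupies more than $q$ of the same $2W$ positions. So there are at most $2W/q\le\alpha W$ loud rounds. ∎

### Proof of Theorem 2

**Step 1: constants and program.** Let $\gamma=b/(1-ab)>1$, and fix $\rho'\in(1,\min\{\rho,2\})$. Since $b(1+a/\rho)=1$, we can choose $\gamma_0\in(1,\gamma)$ with $\gamma_0\le b(1+a/\rho')$. Take an integer $c$ with $b\gamma_0^c\ge1$, and put $\alpha=\delta/(2c+2)$. Let $W,\varsigma$ be given by Lemma 7, and call a round *quiet* if it is not loud. Set

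$$D_{\min}=\gamma_0^{-cW},\qquad \iota=\min\Big\{\frac{D_{\min}}2,\ \Big(1-\frac{\gamma_0}\gamma\Big)D_{\min},\ \frac{\rho'-1}2\Big\},\qquad A=\beta+4.$$

Choose smooth functions $0\le\chi\le\tilde\chi\le1$ that vanish outside $(1-\varsigma,1+\varsigma)$, with $\chi(1)=1$ and with $\tilde\chi=1$ wherever $\chi>0$. The types are $[\ell]$ and the classes are $\{0\}\cup[\ell]$. For $j\in[\ell]$ put

$$\Lambda_{\tau j}=\mathbb 1[\tau=j]\,\chi,\qquad\mu_j=0,\qquad\Lambda_{\tau0}=2A\tilde\chi,\qquad\mu_0=2A\beta-3A.$$

The prior $\theta^p$ corresponds to $x_{-1}(p)=\rho$, $x_{-1}(0)=-2A\beta$, and $x_{-1}(j)=0$ otherwise. Apply Proposition 6.

**Step 2: the neutral class.** For $j\in[\ell]$,

$$r_k(j)=\max\{1+y_k(j),f_k\},\qquad f_k=\max\{y_k(1),\dots,y_k(\ell),\,2A+y_k(0)\}.\tag{12}$$

So $\operatorname{osc}r_k\le1$. It follows that $F_j(r_k)=ar_k(j)$ and $F_0(r_k)+2A-F_j(r_k)\in[0,1]$. Using (3) and $b(1+\beta)=\beta$, induction gives

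$$|x_k(0)+2A\beta-x_k(j)|\le\beta.$$

Let $\nu(z)=\sum_d\tilde\chi(z(d))$. For $j\in[\ell]$ we then have

$$0\le\lambda_j(z)\le\nu(z),\qquad \big|x_k(0)+\lambda_0(z)-x_k(j)+3A-2A\nu(z)\big|\le\beta.\tag{13}$$

Combining (13) with (4) has two consequences.

* In a quiet round, $\nu(z_k)=0$. Then $2A+y_k(0)-y_k(j)\le\beta-A+\iota<0$, so class $0$ does not affect (12).
* If $\chi(z_k(d))>0$ for some $d$, then $\nu(z_k)\ge1$. Then $2A+y_k(0)-y_k(j)\ge A-1-\beta-\iota>1$, so $r_k$ is constant.

**Step 3: the stored advantage.** Let $D_k=\min_{j\in[\ell]\setminus\{p\}}\{x_k(p)-x_k(j)\}$. We claim that if $D_{k-1}\ge2\iota$, then

$$D_k\ge bD_{k-1}\quad\text{in every round},\tag{14}$$

$$D_k\ge\min\{\gamma(D_{k-1}-\iota),\ b(D_{k-1}+a)\}\quad\text{in a quiet round}.\tag{15}$$

Fix $j\in[\ell]\setminus\{p\}$ and write $\Delta=x_k(p)-x_k(j)$. By (3),

$$\Delta\ge b\big(D_{k-1}+a(r_k(p)-r_k(j))\big).\tag{16}$$

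If some $\chi(z_k(d))$ is positive, then the round is loud and $r_k$ is constant, which gives (14).

Otherwise $\lambda_p(z_k)=\lambda_j(z_k)=0$, and (4) gives $y_k(p)-y_k(j)\ge\Delta-\iota$. Substituting in (16) and solving for $\Delta$, we find

$$r_k(p)-r_k(j)\ge y_k(p)-y_k(j)\quad\Longrightarrow\quad\Delta\ge\gamma(D_{k-1}-\iota)>\iota.\tag{17}$$

If $y_k(p)<y_k(j)$, the premise of (17) holds by (12), and its conclusion gives $y_k(p)>y_k(j)$, a contradiction. So $y_k(p)\ge y_k(j)$ for all $j\in[\ell]$. Then $r_k(p)\ge r_k(j)$, which proves (14).

In a quiet round we also have $f_k=y_k(p)$, so $r_k(p)-r_k(j)=\min\{1,\,y_k(p)-y_k(j)\}$. Now (16) and (17) give (15).

**Step 4: recovery.** Set $E_{-1}=0$. Let $E_k=E_{k-1}+c$ in loud rounds and $E_k=(E_{k-1}-1)_+$ in quiet rounds. Then $E_k$ is the largest sum of the increments $+c$ and $-1$ over a possibly empty interval of rounds ending at $k$. Any $W$ consecutive increments have sum at most $((c+1)\alpha-1)W\le0$. Hence $E_k\le cW$.

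We show by induction that $D_k\ge\rho'\gamma_0^{-E_k}$. This holds for $k=-1$. Let $D=\rho'\gamma_0^{-E_{k-1}}$, so that $2\iota\le D_{\min}\le D\le\rho'$. In a loud round, (14) gives $D_k\ge bD\ge\gamma_0^{-c}D$. In a quiet round, (15) and the choices of $\iota$ and $\gamma_0$ give $D_k\ge\gamma_0D$. This completes the induction.

Among the first $k\ge W$ rounds, at most $2\alpha k$ are loud. Each quiet round $t$ with $E_t>0$ lowers $E$ by one, so there are at most $2c\alpha k$ such rounds. Therefore all but $\delta k$ of the rounds $t\in\{0,\dots,k-1\}$ are quiet and have $D_t\ge\rho'$.

In such a round $\nu(z_t^+)\le1$, since $z_t^+$ differs from $z_t$ in one coordinate. By (13), the score $x_t(j)+\lambda_j(z_t^+)$ of class $p$ exceeds that of class $0$ by at least $4$, and that of each other class by at least $\rho'-1$. By (5),

$$\theta_{t+1}(\mathcal H_p)\ge1-\ell e^{-L(\rho'-1)/2}.$$

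This is at least $1-\delta$ for large $L$. ∎

### Proof of Corollary 3

Proposition 1 shows that statement 1 implies the others. Suppose $\rho>1$. Take the problem of Theorem 2 with $\ell=2$ and $\delta=1/4$, and let $\eta$ be uniform.

By (2), the two beliefs are at $\ell^1$ distance at least $1$ in at least half of the first $k\ge W$ rounds. So statement 3 fails.

By (1) and (10), each chain stays in a compact set of positive beliefs, and by (6) the update maps are continuous. Any limit point $\pi_p$ of the time-averaged laws of the chain started at $\theta^p$ is therefore stationary. By (2), $\pi_p$ gives mass at least $3/4$ to the closed set $\{\theta:\theta(\mathcal H_p)\ge3/4\}$. These two sets are disjoint, so $\pi_1\ne\pi_2$ and statement 2 fails.

For (**RS**), note that the proof of Theorem 2 only needs $1/\Gamma\le n\eta_k(d)\le\Gamma$, where $\Gamma=e^{\sqrt L}$. Here $n\eta_k(d)=(1+Z)/(1+k/n)$ with $Z\sim\mathrm{Bin}(k,1/n)$. For $\Gamma\ge12$, Chernoff's bounds give the following.

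* The upper bound can fail only if $Z\ge\Gamma(1+k/n)/2$. This has probability at most $2^{-\Gamma(1+k/n)/2}$.
* The lower bound can fail only if $k>n(\Gamma-1)$ and $Z\le k/(2n)$. This has probability at most $e^{-k/(8n)}$.

Summing over $d$ and $k$ gives $O(n^2e^{-\Gamma/8})$, which tends to $0$ because $\log n=O(L)$. So for large $L$, (2) holds for both learners in (**RS**) with probability close to $1$, and statement 4 fails. ∎

### Proof of Theorem 5

**Step 1: necessity.** Let $\rho\le1$, and suppose that an automaton is tracked. Take $\delta=1/4$ and uniform marginals. By Proposition 1 there is $k\ge T$ such that, on every data sequence, the beliefs $\theta_{k+1}$ obtained from the finitely many priors $\theta^q$ are at mutual distance less than $\log3$. They cannot then assign masses at least $3/4$ and at most $1/4$ to the same set. So $q_k$ does not depend on $q_0$. Every word is carried by some $T$-spaced sequence, so the automaton is definite.

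**Step 2: the program.** Let $B$ be an integer, chosen below. Take $T>2B+1$ with $1-b^T\ge b^{1/2}$, and put $w(s)=(1-|s-B|/B)_+$. By convention, rounds $t\le0$ have a special stamp $\star$, leave the state unchanged, and have $q_t=q_0$.

Let $\Pi=([S]\cup\{\star\})\times Q$. A class is a sequence $j=(c_s,p_s)_{s=0}^{2B}$ in $\Pi$ such that $p_s=p_{s+1}$ whenever $c_s=\star$ and $s<2B$. In round $k$, we read $(c_s,p_s)$ as a guess of the stamp of round $k-s$ and the state after that round. The *peak* of $j$ is $\pi(j)=(c_B,p_B)$.

A type is a triple $\tau=(\sigma,c,e)\in\Sigma\times[S]\times\Pi$. Thus $\mathcal E=\Pi\times[N]$ in Definition 4. Define

$$G_{\tau j}=\max\{w(s):(c_s,p_s)=e\},$$

with value $0$ if there is no such $s$. This depends on $\tau$ only through $e$, so we regard the columns of $G$ and the vectors $r_k$ as functions on $\Pi$.

Say that $j$ *accepts* $\tau$ at lag $s$ if $c_s=c$ and, in case $s<2B$, also $p_s=\phi(p_{s+1},\sigma)$. Choose smooth functions $\chi_s$ that equal $1$ on $I_s=[b^{s+1},b^{s+1/2}]$ and vanish outside $(b^{s+5/4},b^{s+1/4})$. Choose a smooth $\chi$ that equals $0$ on $[0,b^{1/4}]$ and $1$ on $[1,1+\beta]$. With $A=\rho+3$, set

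$$\mu_j=-A\,\#\{s:c_s\ne\star\},$$

$$\Lambda_{\tau j}=G_{\tau j}\,\chi+A\sum_{s=0}^{2B}\big(\mathbb 1[j\text{ accepts }\tau\text{ at lag }s]-\mathbb 1[c_s=\star]\big)\chi_s.$$

Then $\Lambda_{\tau j}(1)=G_{\tau j}$, as the notation requires.

For $t<0$, let $r_t$ be the indicator function of $(\star,q_0)$, and take $x_{-1}=\beta F(r_{-1})$. Apply Proposition 6 with an $\iota\le1/4$ chosen below. By (3),

$$x_k=\sum_{s\ge0}b^{s+1}F(r_{k-s})\qquad(k\ge-1).\tag{18}$$

Let $\mathcal H^q$ be the union of the sets $\mathcal H_j$ with $p_0=q$.

**Step 3: the data enforce consistency.** Call $j$ *consistent* in round $k$ if its stamps are the actual stamps of rounds $k-2B,\dots,k$ and its states form a run of the automaton on the actual letters. A consistent class is *right* if $p_0=q_k$, and *wrong* otherwise. The true run gives a right class. For $t<0$ there is exactly one right class, and its column is $r_t$.

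In a $T$-spaced sequence, a datum last seen in round $k-s$ has trace in $[b^{s+1},\,b^{s+1}/(1-b^T)]\subset I_s$. So for $s\le2B$, the function $\chi_s$ detects exactly the datum $d_{k-s}$, and detects nothing if $s\ge k$. Hence $\lambda_j(z_k)=0$ for consistent $j$, and $\lambda_j(z_k)\le-A$ otherwise. The datum $d_{k+1}$ was not seen at any lag $s\le2B$, so

$$\lambda_j(z_k^+)=\lambda_j(z_k)+G_{\tau(d_{k+1})j}.\tag{19}$$

The column of $j$ takes values in $[0,1]$ and equals $1$ at $\pi(j)$. Since $\max y_k=0$, we have $0\le r_k\le1$. We also have $r_k\ge G_{\cdot j}+y_k(j)$. These facts give

$$\max\{0,\ a+ay_k(j)\}\le F_j(r_k)\le a\,r_k(\pi(j))\le a.\tag{20}$$

The bounds $0\le F_j(r_t)\le a\,r_t(\pi(j))$ also hold for $t<0$. Thus $0\le x_k\le\rho$, and (4) gives

$$y_k(j)\le-2\qquad\text{for every inconsistent }j.\tag{21}$$

Suppose that the automaton is definite, and choose $2B$ at least the length in the definition. For $k\ge T$ there are no wrong classes. By (4), (5), (19) and (21), the classes that are not right have total mass at most $|\mathcal J|e^{-L(1-2\iota)}$ under $\theta_{k+1}$. This is at most $\delta$ for large $L$. So definite automata are tracked for every $\rho$.

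**Step 4: wrong runs are separated from right runs.** Let $j$ be wrong in round $k$, and let $k-B\le t\le k$. We claim that the column of every class $j'$ that is right in round $t$ vanishes at $\pi(j)$.

Suppose not. Then $j'$ assigns the pair $\pi(j)=(c,p)$ to some round $t'$ in its window. That window also contains round $k-B$, whose stamp is $c$. If $c\ne\star$, spacing forces $t'=k-B$. If $c=\star$, both rounds are at most $0$, and $j'$ has the same state in both. In either case $j$ and $j'$ have the same state in round $k-B$.

By determinism they also have the same state in round $t$, namely $q_t$. So $j$ ends in $q_k$, which is a contradiction.

**Step 5: the feedback follows the right runs.** Let $\rho>1$, and put $\zeta=\beta/B+\iota$. Choose $B$ large and $\iota$ small, so that

$$\rho b^B+\beta\zeta+3\iota\le\frac{\rho-1}2.\tag{22}$$

Let $x_k^*$ be the maximum of $x_k$ over the classes consistent in round $k$. We prove the following by induction on $k$.

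(a) We have $x_k^*\ge\rho-\beta\zeta$, and this maximum is attained at a right class.

(b) If $k\ge0$, every wrong class has $y_k(j)\le-1-(\rho-1)/2$.

For $k=-1$, the right class has $x_{-1}(j)=\rho$, which is the maximum. Now let $k\ge0$. By (21), $y_k$ attains its maximum $0$ at a consistent class. So (4) gives

$$|y_k(j)-x_k(j)+x_k^*|\le\iota\qquad\text{for every consistent }j.\tag{23}$$

Take a right class $j'$ that attains $x^*_{k-1}$. Extend its run by one round and drop its oldest entry, to obtain a class $j$ that is right in round $k$. The function $w$ is $1/B$-Lipschitz and vanishes at $0$ and $2B$. So the two columns differ by at most $1/B$, and $|F_j-F_{j'}|\le1/B$. By (18), $x_{k-1}(j)\ge x_{k-1}^*-\beta/B$. Now (3), (20) and (23) give

$$x_k(j)\ge b\big(x_{k-1}^*+a-\zeta+a(x_k(j)-x_k^*)\big).$$

Since $x_k^*\ge x_k(j)$ and $x_{k-1}^*\ge\beta(a-\zeta)$, we conclude that

$$x_k^*\ge(1-ab)x_k(j)+ab\,x_k^*\ge b(x_{k-1}^*+a-\zeta)\ge\beta(a-\zeta)=\rho-\beta\zeta.$$

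If there are wrong classes, let $j$ now be one with the largest value of $y_k$, and put $\xi=1+y_k(j)$. For $k-B\le t<k$, Step 4 gives $r_t(\pi(j))=0$. Indeed, if $t\ge0$, all classes that are not right have $y_t\le-1$, by (21) and the induction hypothesis. If $t<0$, then $r_t$ is the column of the right class. By (18) and (20), it follows that $x_{k-1}(j)\le\rho b^B$.

Step 4 with $t=k$, together with (21), gives $r_k(\pi(j))\le\xi_+$. So $x_k(j)\le\rho b^B+ab\,\xi_+$. By (23) and (22),

$$\xi\le1+\rho b^B+ab\,\xi_+-(\rho-\beta\zeta)+\iota\le ab\,\xi_+-\frac{\rho-1}2.$$

Since $ab<1$, this forces $\xi\le-(\rho-1)/2$, which is (b). A class attaining $x_k^*$ has $y_k\ge-\iota$ by (23), so it is right. This proves (a) and completes the induction.

Finally, some right class has $y_k=0$. By (b), (21), (4), (5) and (19), the classes that are not right have total mass at most

$$|\mathcal J|\exp\Big(-L\big(\min\{1,(\rho-1)/2\}-2\iota\big)\Big)$$

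under $\theta_{k+1}$. The coefficient of $L$ is negative by (22) and $\iota\le1/4$. So this mass is at most $\delta$ for large $L$, uniformly in $k$ and in the data sequence. ∎
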